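# A Short Proof of Identifiability for Targeted Causal Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a phenomenon have only one high-level causal explanation? For linear models under shift interventions, Kekić, Schölkopf and Besserve answered this with an identifiability theorem for *Targeted Causal Reduction* (TCR). The exact reduction with one cause is unique and, if causal pathways do not cancel, so is the exact reduction with the most causes. We give an elementary proof of both claims. For any number of causes, exactness is equivalent to two linear identities. These yield the one-cause solution at once and reduce the general case to the connected components of a graph. The proof uses no densities, covariances or conditional distributions, so it also covers non-Gaussian noise. We make explicit the non-degeneracy conditions on which the theorem relies, and show that it fails without them.

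## 1 INTRODUCTION

A scientific model may have thousands of variables, while a useful explanation of one of its outputs mentions only a few. Kekić, Schölkopf and Besserve (2024), henceforth KSB, introduced TCR to extract such explanations. A TCR replaces the model by a few independent causes of a chosen target, in a way that respects interventions. Their main theorem guarantees that, for linear Gaussian models, the result is essentially unique.

Their proof first treats one cause. It matches Gaussian marginals, separately for two kinds of intervention prior, and then verifies the solution by computing the full covariance matrix and the conditional law of the target. For several causes, it returns to the one-cause case and argues by block-diagonalization that two different maximal solutions would produce a larger one.

An example suggests that less is needed. Suppose that two separate chains of variables feed into the target. Each chain delivers one number, which depends only on the noise and the interventions within that chain. These two numbers already satisfy the equations of a high-level model, so no distribution has to be computed. If the chains share an ancestor, they can no longer be separated.

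This paper turns the example into a proof with three steps: (1) comparing means forces two linear identities, (2) substituting them into the structural equations shows that they are sufficient, and (3) their solutions are the groupings of the target's inputs that keep together inputs with a common ancestor.

Read word for word, the theorem of KSB fails in some degenerate cases. We prove all its conclusions under the conventions that its original proof also relies on, listed in Sec. 3.3. The appendix contains related work (A), the complete proof (B), and counterexamples showing that none of the conventions can simply be dropped (C).

## 2 BACKGROUND

### 2.1 Linear structural causal models

**Notation.** The support $\operatorname{supp}(v)$ of a vector $v$ is the set of indices of its non-zero entries. For an index set $S$, $v_S$ is the subvector indexed by $S$, and $v^S$ is $v$ with all entries outside $S$ set to zero.

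The low-level variables are split into a target block $\pi(0)$ and an intervened block $\Omega$. Under the shift intervention $i\in\mathbb R^\Omega$, drawn from a prior $P(i)$, they obey

$$
\begin{bmatrix}X_{\pi(0)}\\ X_\Omega\end{bmatrix}
:=
\underbrace{\begin{bmatrix}A_{00}&A_{0\Omega}\\ 0&A_{\Omega\Omega}\end{bmatrix}}_{A}
\begin{bmatrix}X_{\pi(0)}\\ X_\Omega\end{bmatrix}
+\begin{bmatrix}U_{\pi(0)}\\ U_\Omega+i\end{bmatrix}. \tag{1}
$$

The target is $Y=\bar\tau_0^\top X_{\pi(0)}$ for a fixed vector $\bar\tau_0$. Cycles are allowed. As in KSB, the system is uniquely solvable, so $I-A$ and its two diagonal blocks are invertible. Define

$$
M=(I-A_{\Omega\Omega})^{-1},\qquad
t=A_{0\Omega}^\top(I-A_{00})^{-\top}\bar\tau_0,\qquad
w=M^\top t. \tag{2}
$$

The entry $t_l$ is the weight with which $X_l$ enters the target, and $w_j$ is the total effect on the target of a unit shift at node $j$.

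### 2.2 Targeted Causal Reductions (TCR)

**Definition 2.1** (Linear TCR; KSB). *A linear $n$-cause TCR consists of:*

- *pairwise disjoint sets $\pi(1),\dots,\pi(n)\subseteq\Omega$;*
- *vectors $\tau_k\neq0$ and $\omega_k$ in $\mathbb R^\Omega$, both supported in $\pi(k)$;*
- *a high-level model with independent noises $R_0,\dots,R_n$, whose equations under the image of the intervention $i$ are*

$$
Z_k:=R_k+\omega_k^\top i,\qquad Y:=\sum_{k=1}^n\alpha_kZ_k+R_0+\beta. \tag{3}
$$

The condition $\tau_k\ne0$ comes from surjectivity of the reduction map. Let $\widehat P^{(i)}$ be the law of $(Y,\tau_1^\top X_\Omega,\dots,\tau_n^\top X_\Omega)$ under (1), and let $P^{(\omega(i))}$ be the law of $(Y,Z_1,\dots,Z_n)$ under (3). We call the TCR *exact* if the consistency loss

$$
\mathcal L_{\rm cons}=\mathbb E_{i\sim P(i)}\Big[\mathrm{KL}\big(\widehat P^{(i)}\,\big\|\,P^{(\omega(i))}\big)\Big]
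$$

vanishes. The KL divergence is non-negative, and is zero exactly when its arguments are equal (Kullback and Leibler, 1951). Exactness therefore means that the two laws agree for almost every $i$. This is the only external result used in the proof.

*Rescaling* cause $k$ multiplies $\tau_k,\omega_k,R_k$ by a non-zero constant and divides $\alpha_k$ by it. Following KSB, we identify reductions that differ only by unused indices in the sets $\pi(k)$, or by a constant moved between $R_0$ and $\beta$. We call cause $k$ *active* if $\alpha_k\neq0$, that is, if it does affect $Y$.

### 2.3 The identifiability theorem

The theorem of KSB (the proposition in their Sec. 3.4) concerns model (1) with Gaussian noise. The prior either has a density whose support covers a neighborhood of zero, or has atoms at zero and at a family of vectors spanning $\mathbb R^\Omega$. The theorem makes two claims.

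1. Up to rescaling, there is a unique exact 1-cause TCR, given by $\pi(1)=\Omega$, $\tau_1=t$ and $\omega_1=w$.
2. Let $n_{\max}$ be the largest number of causes in an exact TCR. If the pathways to $Y$ from each node of $\operatorname{supp}(w)$ do not cancel, then the exact $n_{\max}$-cause TCR is unique up to rescaling and permutation.

## 3 THEORETICAL ANALYSIS

### 3.1 Assumptions

**Choice of prior.** One condition covers both priors of KSB.

**Assumption 3.1.** No affine hyperplane of $\mathbb R^\Omega$ has probability one under $P(i)$.

Indeed, a density gives every hyperplane probability zero. In the atomic case, a hyperplane of probability one would contain both zero and a spanning family, which is impossible.

**Noise.** Gaussianity is not needed.

**Assumption 3.2.** The noise $U$ has a finite mean, and $U_{\pi(0)}$ is independent of $U_\Omega$. In statements about more than one cause, the components of $U_\Omega$ are also mutually independent.

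**Cancellations.** The total effect of node $j$ splits as $w_j=\sum_l t_lM_{lj}$. We call the terms $t_lM_{lj}$ the *pathway coefficients* of $j$.

**Assumption 3.3.** For each $j\in\Omega$, no non-empty family of non-zero pathway coefficients of $j$ sums to zero.

In an acyclic model, expanding the inverses in (2) shows that $t_lM_{lj}$ is the total weight of the directed paths from $j$ to $Y$ whose last node in $\Omega$ is $l$. Assumption 3.3 thus holds whenever no collection of paths from a node to $Y$ cancels. The coefficients remain defined in cyclic models, and they are the quantities to which the proof of KSB applies its hypothesis.

### 3.2 A criterion for exactness

**Proposition 3.4** (Exactness). *Under Assumptions 3.1 and 3.2, every exact TCR satisfies*

$$
\omega_k=M^\top\tau_k\quad(k=1,\dots,n),\qquad\quad \sum_{k=1}^n\alpha_k\tau_k=t. \tag{4}
$$

*Conversely, if $(\pi(k),\tau_k,\omega_k,\alpha_k)_{k\le n}$ are as in Definition 2.1 and satisfy (4), then precisely one choice of laws for $R_0+\beta,R_1,\dots,R_n$ makes the TCR exact.*

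In words, each $\omega_k$ records the response of its cause to shifts, and the causes together reproduce the input received by the target.

### 3.3 Identifiability results

Let $T=\operatorname{supp}(t)$. For $l\in T$, the set

$$
N_l=\{l\}\cup\{j\in\Omega: M_{lj}\neq0\}
$$

consists of $l$ and the nodes whose shifts move $X_l$. Let $G$ be the undirected graph on $T$ that joins distinct $l$ and $l'$ when $N_l\cap N_{l'}\ne\emptyset$. Let $m$ be its number of connected components.

**Proposition 3.5** (Identifiability). *Suppose that $t\neq0$ and that Assumptions 3.1 and 3.2 hold.*

*(a) Up to rescaling, there is a unique exact 1-cause TCR. It is given by*

$$
\pi(1)=\Omega,\qquad
\tau_1=A_{0\Omega}^\top(I-A_{00})^{-\top}\bar\tau_0,\qquad
\omega_1=(I-A_{\Omega\Omega})^{-\top}\tau_1 .
$$

*(b) Suppose also that Assumption 3.3 holds. Up to rescaling, the exact TCRs whose causes are all active are precisely*

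$$
\alpha_k=1,\qquad \tau_k=t^{S_k},\qquad \omega_k=M^\top t^{S_k}, \tag{5}
$$

*where $S_1,\dots,S_n$ is a partition of $T$ into unions of components of $G$. Among these, $n_{\max}=m$, and the $n_{\max}$-cause TCR is unique up to rescaling and permutation.*

*(c) Under the assumptions of (b), suppose that inactive causes are counted too. The active causes of any exact TCR with the most causes are still the $m$ causes found in (b). If $\operatorname{supp}(w)=\Omega$, there are no inactive causes.*

**Relation to the original statement.** Parts (a) and (b) give the two claims of Sec. 2.3, for a wider class of priors and noise laws. For Gaussian $U$, the high-level noises constructed in the proof are Gaussian, so restricting the high-level model to that class changes nothing.

Four conventions left implicit in the statement of KSB are explicit here. App. C shows that the theorem is false if any one of them is dropped.

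- *The target depends on $\Omega$*, that is, $t\ne0$. Otherwise the stated solution is the zero map.
- *The noises are independent as in Assumption 3.2.* KSB invoke independence of the two blocks in Part 1 of their proof, and independence within $\Omega$ in Part 2.
- *Uniqueness concerns active causes.* KSB use this when they identify each $\tau_k$ with a multiple of a piece of $t$.
- *Cancellations are excluded at every node with a non-zero pathway coefficient.* These nodes form exactly $\operatorname{supp}(w)$, unless one of them has dropped out of the support through a cancellation. KSB's proof excludes cancellations at all nodes of the sets $\pi(k)$.

**Example 3.6** (Two branches). Consider $X_1\to X_2\to Y\leftarrow X_4\leftarrow X_3$ with unit weights. Then $t=(0,1,0,1)^\top$ and $w=(1,1,1,1)^\top$. The sets $N_2=\{1,2\}$ and $N_4=\{3,4\}$ are disjoint, so $n_{\max}=2$. The causes are $X_2$ and $X_4$, with high-level shifts $i_1+i_2$ and $i_3+i_4$. Adding an edge $X_1\to X_4$ of unit weight puts node 1 in both sets, and $n_{\max}$ drops to one.

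## 4 DISCUSSION

Identifiability of linear TCR rests on the two identities (4). Means suffice to derive them, because a shift only translates the distribution. Substitution suffices for the converse, because the reduced variables then satisfy the high-level equations for every value of the noise.

This removes from the original proof the decomposition and continuity of the loss, the case distinction between priors, and all Gaussian computations. Since (4) is proved for every $n$ at once, there is also no need to compare two maximal solutions. The same argument lists all solutions with active causes and gives the value of $n_{\max}$.

**Limitations and future work.** Like the original theorem, the result concerns exact linear reductions in which every node outside the target block is intervened on. It says nothing about minimizers with small positive loss. A stability result would have to account for weak pathways, since an arbitrarily weak one can merge two components of $G$.

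---

# Supplementary Material

## A SUPPLEMENTAL RELATED WORK

The closest work is the proof in App. C.2 of KSB, which is the only earlier proof of both claims that we know of. Three of our ingredients come from their paper:

- They obtain necessary conditions by equating Gaussian means.
- They observe that a solution with several causes partitions the one-cause solution.
- In their App. D.5, after proving the theorem, they give a map between the noise variables for the one-cause solution.

We use such a noise map to prove existence, for any number of causes. Relating two models through their noise variables goes back to Beckers and Halpern (2019), who strengthen the exact transformations of Rubenstein et al. (2017) in this way.

Kekić et al. (2025) prove uniqueness of a single cause in nonlinear additive noise models. They assume a non-zero high-level effect, a noise density with non-vanishing Fourier transform, and exactness for all shifts. Their statement does not cover finitely many interventions or several causes.

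For acyclic linear models under hard interventions, Massidda et al. (2024) describe the block of low-level noises behind each abstract variable, and show that causal sufficiency of the abstraction requires disjoint blocks. Massidda et al. (2026) give an equivalence under a faithfulness condition. The sets $F_k$ below play the role of these blocks. Connected components also appear as a finest admissible clustering in Xia and Bareinboim (2024), for a different problem. None of these results is used in our proof.

## B PROOF OF MAIN TEXT RESULTS

### B.1 Proof of Proposition 3.4

**Preliminaries.** Solving the two block rows of (1) gives

$$
X_\Omega=M(U_\Omega+i),\qquad Y=t^\top X_\Omega+\varepsilon,\qquad
\text{where }\ \varepsilon=\bar\tau_0^\top(I-A_{00})^{-1}U_{\pi(0)}. \tag{6}
$$

**Necessary conditions.** In an exact TCR, the two laws agree for almost every $i$. Their means are then finite and equal. By (6) and (3), the means are affine functions of $i$ with the following gradients.

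| | low level | high level |
|---|---|---|
| cause $k$ | $M^\top\tau_k$ | $\omega_k$ |
| target | $M^\top t$ | $\sum_k\alpha_k\omega_k$ |

Two affine functions with different gradients agree only on a hyperplane. By Assumption 3.1, the two columns therefore coincide. Thus $\omega_k=M^\top\tau_k$ and $M^\top t=M^\top\sum_k\alpha_k\tau_k$. Since $M$ is invertible, (4) follows.

**Sufficiency.** Substituting (4) into (6) gives, for every $i$,

$$
\tau_k^\top X_\Omega=\omega_k^\top U_\Omega+\omega_k^\top i,\qquad
Y=\sum_k\alpha_k\,\tau_k^\top X_\Omega+\varepsilon .
$$

These are the equations (3), with $Z_k=\tau_k^\top X_\Omega$, $R_k=\omega_k^\top U_\Omega$, $R_0=\varepsilon$ and $\beta=0$. For $k=0,\dots,n$, the noise $R_k$ is a function of $U_{\pi(k)}$ alone, so the noises are independent by Assumption 3.2. Hence the TCR is exact.

No other noise laws are possible. By (3), $R_k=Z_k-\omega_k^\top i$ and $R_0+\beta=Y-\sum_k\alpha_kZ_k$, so their laws are determined by the law of $(Y,Z)$ at a single $i$. ∎

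### B.2 Proof of Proposition 3.5

**Part 1: one cause.** For $n=1$, (4) reads $\alpha_1\tau_1=t$ and $\omega_1=M^\top\tau_1$. Since $t\neq0$, we have $\alpha_1\ne0$ and may rescale to $\alpha_1=1$. Then $\tau_1=t$ and $\omega_1=w$ is the only solution. With $\pi(1)=\Omega$ it is exact by Proposition 3.4. This proves (a).

**Part 2: several causes.** Take an exact TCR with active causes, and rescale so that every $\alpha_k=1$. By (4), the vectors $\tau_k$ sum to $t$. Their supports $S_k$ are non-empty and disjoint, so they partition $T$ and (5) holds. Conversely, for any partition of $T$, the vectors (5) satisfy (4). They therefore define an exact TCR if and only if the sets

$$
F_k=S_k\cup\operatorname{supp}(\omega_k)
$$

are pairwise disjoint, in which case we can take $\pi(k)=F_k$.

Entry $j$ of $\omega_k$ is $\sum_{l\in S_k}t_lM_{lj}$. By Assumption 3.3, it vanishes only if all its terms do. Since $t_l\neq0$ on $S_k$, this gives

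$$
F_k=\bigcup_{l\in S_k}N_l . \tag{7}
$$

So the $F_k$ are disjoint if and only if no edge of $G$ joins two different blocks, that is, if and only if each $S_k$ is a union of components. Such a partition has at most $m$ blocks, and only the partition into components has $m$. This proves (b).

**Part 3: inactive causes.** The active causes of an exact TCR satisfy (4) on their own, so Part 2 applies to them. By (7), their sets $\pi(k)$ cover $V=\bigcup_{l\in T}N_l$, and every inactive cause is supported outside $V$. Replacing the active causes by the $m$ causes of (b), which are supported in $V$, thus preserves both disjointness and (4). A TCR with the most causes must therefore already have $m$ active ones, and these are the causes of (b).

Finally, $\operatorname{supp}(w)\subseteq V$. If $\operatorname{supp}(w)=\Omega$, no index is left for an inactive cause. This proves (c). ∎

## C ADDITIONAL THEORY

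This section justifies the conventions of Sec. 3.3 and is not needed for the proof. In the examples, the target block is the single variable $Y$ with noise $U_0$. The prior and the noise vector are standard Gaussian unless stated otherwise.

### C.1 A target that ignores the intervened variables

Let $\Omega=\{1,2\}$ and $A=0$, so that $t=0$. Any $\tau_1=\omega_1\neq0$ with $\alpha_1=0$ satisfies (4). The exact 1-cause TCR is therefore not unique up to rescaling.

### C.2 Dependent noise

The necessity of (4) did not use independence of the low-level noises, so it applies here too.

*Dependence between the blocks.* Let $\Omega=\{1\}$, $X_1:=U_1+i_1$ and $Y:=X_1+U_0$, with $U_0$ and $U_1$ correlated. After rescaling, (4) forces $\alpha_1=\tau_1=\omega_1=1$. Then $(R_0+\beta,R_1)$ has the law of $(U_0,U_1)$, which contradicts independence of the high-level noises. No exact TCR exists.

*Dependence within $\Omega$.* Let $\Omega=\{1,2,3\}$, $A_{\Omega\Omega}=0$ and $Y:=X_1+X_2+X_3+U_0$. Take $U_\Omega$ Gaussian and independent of $U_0$, with unit variances and covariances $\Sigma_{12}=\tfrac14$ and $\Sigma_{13}=\Sigma_{23}=-\tfrac14$.

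Both $(X_1,X_2+X_3)$ and $(X_2,X_1+X_3)$ are uncorrelated Gaussian pairs, so both give exact 2-cause TCRs. Three causes would be multiples of the three correlated variables, which is impossible. Hence $n_{\max}=2$ and uniqueness fails.

### C.3 Inactive causes

Let $\Omega=\{1,2,3\}$, with the two unit-weight edges $X_1\to Y$ and $X_2\to X_3$. By (4), an exact TCR has one active cause, a multiple of $X_1$. Any other cause has $\tau=(0,a,b)^\top\neq0$ and $\omega=(0,a+b,b)^\top$. Either $a$ or $a+b$ is non-zero, so this cause uses node 2, and there is at most one such cause.

If inactive causes are counted, then $n_{\max}=2$. Both $(X_1,X_2)$ and $(X_1,X_3)$ give exact TCRs, although no pathways cancel. Only the active cause is identifiable, as in Proposition 3.5(c).

### C.4 Cancellations outside the support of $w$

Let $\Omega=\{1,\dots,5\}$ and $s=(1,1,-1,-1)$, with

$$
X_5:=U_5+i_5,\qquad X_l:=s_lX_5+U_l+i_l\quad(l\le4),\qquad Y:=X_1+X_2+X_3+X_4+U_0 .
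$$

Then $t=w=(1,1,1,1,0)^\top$. Each node of $\operatorname{supp}(w)$ has a single path to $Y$, so the literal hypothesis in Sec. 2.3 holds.

The first paragraph of Part 2 in App. B.2 does not use Assumption 3.3. Exact TCRs with active causes therefore still correspond to partitions of $T=\{1,2,3,4\}$ with disjoint sets $F_k$. The fifth entries of the $\omega_k$ sum to $w_5=0$, and at most one of them is non-zero, so all of them vanish. Each block thus satisfies $\sum_{l\in S_k}s_l=0$. This condition is also sufficient, because it gives $F_k=S_k$.

Hence $n_{\max}=2$, and it is attained by both

$$
(X_1+X_3,\;X_2+X_4)\qquad\text{and}\qquad(X_1+X_4,\;X_2+X_3).
$$

Counting inactive causes only adds $X_5$ to each solution. Some hypothesis outside $\operatorname{supp}(w)$ is therefore necessary. It can, however, be weaker than Assumption 3.3.

**Proposition C.1.** *The uniqueness claim in Proposition 3.5(b) still holds if Assumption 3.3 is required only for proper subfamilies of the non-zero pathway coefficients of each node.*

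*Proof.* Let $D_j=\{l\in T:M_{lj}\ne0\}$. Set $H_j=D_j\cup\{j\}$ if $t_jw_j\neq0$, and $H_j=D_j$ otherwise. Fix a partition of $T$, with the vectors (5).

If $D_j$ meets two blocks, both corresponding vectors $\omega_k$ are non-zero at $j$, so $j$ lies in two of the sets $F_k$. If $D_j\subseteq S_k$, then entry $j$ equals $w_j$ in $\omega_k$ and zero in all the others. In that case, $j$ lies in two of the sets exactly when $w_j\ne0$ and $j\in T\setminus S_k$.

Thus the $F_k$ are disjoint if and only if each $H_j$ lies within one block. Join two elements of $T$ whenever they belong to a common $H_j$. The components of this graph form the unique such partition with the most blocks. ∎

On $\operatorname{supp}(w)$, this weaker condition is the no-cancellation hypothesis of KSB. Outside $\operatorname{supp}(w)$, it holds automatically at any node with at most three non-zero pathway coefficients: a cancelling proper subfamily and its complement would both sum to zero, so each would need at least two terms. The example above has four, the smallest number for which uniqueness can fail in this way.
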